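# How Far Can Two-Point Minimax Bounds Be Improved in Scalar Shift Models? A Threshold at the Rate 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav recently derived local asymptotic minimax lower bounds that use few test points and essentially no regularity conditions, and he found that they decay at the right rate in all of his examples. We study when this is guaranteed. The loss is the $t$-th power of the absolute error, $t\ge1$, and the observations are i.i.d. from a scalar shift model, such as the location family of an arbitrary density. Let $r$ be the local asymptotic minimax risk, defined as a limit inferior with normalization $n^{\gamma t}$, and let $b$ be the corresponding limit of the optimized two-point bound.

(i) If $\gamma<1$, then $b\le r\le Cb$, where $C$ depends only on $\gamma$ and $t$.

(ii) This threshold is exact. There is a continuous density, within one percent of the Gaussian, with $r=\infty$ and $b=0$ for every $\gamma\ge1$. For this density, every local bound based on at most $e^{\sqrt n}$ test points is $O(e^{-\sqrt n})$.

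(iii) For any $\gamma$, the two-point bound has the right order if the risk is of exact order $n^{-\gamma t}$ along all sample sizes. The latter holds if and only if the squared Hellinger distance at shift $h$ is of exact order $|h|^{1/\gamma}$.

(iv) The scalar assumption is needed. For every $\gamma>1/2$, there is a planar location family whose risk is of exact order $n^{-\gamma t}$, while the test-point bounds in (ii) are again $O(e^{-\sqrt n})$.

## 1. Introduction

Many lower bounds in parameter estimation are obtained by restricting the parameter to a few test points. The approach goes back to Ziv and Zakai [1] and Le Cam [2]. Its attraction is that it needs neither unbiasedness of the estimator nor smoothness of the model.

Merhav [3] sharpened the constants in such bounds. For the loss $|\hat\theta_n-\theta|^t$, his first theorem states that the minimax risk is at least

$$
\sup_{\theta_0,\theta_1}\ \sup_{0\le q\le1}\ 2\left|\frac{\theta_1-\theta_0}{2}\right|^tP_{\rm e}(q,\theta_0,\theta_1),\tag{1}
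$$

where $P_{\rm e}$ is the least error probability in testing $\theta_0$ against $\theta_1$ from $n$ observations, with priors $q$ and $1-q$. He uses (1), and refinements with more test points, to bound the local asymptotic minimax risk. Most of his examples concern location, scale or time delay, and in each of them the bound has the correct order of decay.

We ask how much room for improvement (1) leaves in the whole class of such models, which we call shift models. The answer depends on the rate. When the error is normalized at the rate $n^{-\gamma}$ with $\gamma<1$, no method can improve the local version of (1) by more than a factor that is independent of the model (Theorem 1). This fails at $\gamma=1$, the rate of the uniform density and of the rectangular pulse. There we construct one fixed density whose minimax error is much larger than $1/n$ for all large $n$, although bounds with a prescribed subexponential number of test points are almost exponentially small (Theorem 3). Tightness is restored, at any rate, if the risk tends to zero and doubling the sample size reduces it by at most a constant factor (Theorem 2). Both positive results fail for a two-dimensional parameter (Theorem 4).

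We next review the closest earlier work. Le Cam [2] showed that testing rates and estimation rates can differ in general, and that they agree under restrictions on the metric dimension of the model. Birgé [4] and Ibragimov and Has'minskii [5] developed such sufficient conditions further; see also Beckert and McFadden [6]. These results go from assumptions on the Hellinger distance to a rate of estimation. Our main argument goes the other way, deducing the behavior of the Hellinger distance from that of the risk. At the rate $n^{-1/2}$, Port and Stone [7] determined the asymptotic covariance of the Pitman estimator without smoothness assumptions. Donoho and Liu [8] and Polyanskiy and Wu [9] proved tightness of two-point bounds for linear functionals over convex families, but a family of translates is not convex.

The most closely related paper is that of Compton and Valiant [10]. They show that, for a known unimodal density, the two-point rate is attainable with a logarithmic loss in the sample size. They also show that, for each $n$, there is a symmetric density, depending on $n$, for which it is far from attainable. For adaptive estimation under shape constraints, see [10] and Wang and Gao [11]. Our positive results need no shape constraint and lose no logarithm, although they concern the asymptotics of a fixed model. Our examples use the idea of [10] that fine oscillations of a density can help pairwise tests without helping estimators. The new difficulty is that an estimator eventually exploits any fixed oscillation. The amount it must gain at that moment produces the threshold $1/n$.

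Section 2 gives the definitions. Section 3 contains the tightness theorems, and Section 4 contains the examples. The lemmas are proved in the appendices.

## 2. Setting, Definitions and Notation

Let $X_1,\ldots,X_n$ be i.i.d. with law $P_\theta$, $\theta\in\mathbb R$. The laws have densities $p(x|\theta)$ with respect to a $\sigma$-finite measure, jointly measurable in $(x,\theta)$. A *prior* is a compactly supported probability measure $\mu$ on $\mathbb R$. We write $\mu+h$ for its translate and $P_\mu=\int P_\theta\,\mu(\mathrm d\theta)$ for the mixture law of a *single* observation. With $H^2(P,Q)=1-\int\sqrt{pq}$, put

$$
d(\mu,\nu)=H(P_\mu,P_\nu),\qquad d(h)=H(P_0,P_h).
$$

We call the family a *shift model* if the following two conditions hold.

**(A1)** There are maps $T_h$ of the observation space, jointly measurable in $(h,x)$, such that $X\sim P_\theta$ implies $T_hX\sim P_{\theta+h}$.

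**(A2)** $d(h)\to0$ as $h\to0$, and $d(h)$ is not identically zero.

The location family $f(x-\theta)$ of *every* probability density function (pdf) $f$ is a shift model, because translation is continuous in $L^2$. So is every scale family on $(0,\infty)$, parametrized by the logarithm of the scale. So is the delay of any nonzero finite-energy signal observed on the whole line in white Gaussian noise, where taking $n$ observations amounts to multiplying the energy by $n$.

By (A1) and data processing, $d(\mu+h,\nu+h)=d(\mu,\nu)$. Hence $h\mapsto d(\mu,\mu+h)$ is even and subadditive. Joint convexity of $H^2$ gives

$$
d(\mu*\lambda,\nu*\lambda)\le d(\mu,\nu),\qquad d(\mu,\mu*\lambda)\le\sup_{v\in\operatorname{supp}\lambda}d(\mu,\mu+v).\tag{2}
$$

The function $d(h)$ is continuous, and its zeros form a closed proper subgroup of $\mathbb R$, which is therefore discrete. Thus all sufficiently small $\delta>0$ satisfy $0<d^2(h)\le1/2$ for $0<|h|\le2\delta$. We call such $\delta$ *small*.

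Fix $t\ge1$. By (A1), we may center the parameter interval at zero. The minimax risk is

$$
R_n(\delta)=\inf_{\hat\theta_n}\sup_{|\theta|\le\delta}E_\theta|\hat\theta_n-\theta|^t.
$$

It is non-increasing in $n$, non-decreasing in $\delta$, and at most $\delta^t$. Allowing randomized estimators, or values outside $[-\delta,\delta]$, does not change it. The *$L^p$ error* of an estimator on an interval is the supremum of $(E_\theta|\hat\theta-\theta|^p)^{1/p}$ over that interval.

Let $B_n(\delta)$ be the bound (1), with $\theta_0,\theta_1\in[-\delta,\delta]$. The best bound available from $m$ test points is

$$
R_{n,m}(\delta)=\sup_{S\subset[-\delta,\delta],\ |S|\le m}\ \inf_{\hat\theta_n}\ \max_{\theta\in S}E_\theta|\hat\theta_n-\theta|^t.
$$

Each bound of [3] with $m$ test points is a lower bound on an average of the risks at those points, so it is at most $R_{n,m}$. In particular, $B_n\le R_{n,2}\le R_n$. For $\gamma>0$, define the following numbers in $[0,\infty]$:

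$$
r=\lim_{\delta\downarrow0}\liminf_{n\to\infty}n^{\gamma t}R_n(\delta),\qquad
\bar r=\lim_{\delta\downarrow0}\limsup_{n\to\infty}n^{\gamma t}R_n(\delta),\qquad
b=\lim_{\delta\downarrow0}\liminf_{n\to\infty}n^{\gamma t}B_n(\delta).
$$

When it is positive and finite, $r$ is the local asymptotic minimax performance of [3].

The standard inequalities $\frac12(\int\sqrt{p_0p_1})^2\le\int\min\{p_0,p_1\}$ and $\min\{qp_0,(1-q)p_1\}\le\frac12\sqrt{p_0p_1}$ yield

$$
\frac12\sup_{|h|\le2\delta}\left|\frac h2\right|^t\big(1-d^2(h)\big)^{2n}\le B_n(\delta)\le\sup_{|h|\le2\delta}\left|\frac h2\right|^te^{-nd^2(h)}.\tag{3}
$$

In particular, $B_n(\delta)>0$, and

$$
|h|\le2\delta,\quad d(h)\le\frac1{2\sqrt n}\qquad\Longrightarrow\qquad B_n(\delta)\ge\frac14\left|\frac h2\right|^t.\tag{4}
$$

We use the following classical result of Le Cam and Birgé; see [12, Section 16.4] or [13, Appendix D].

**Testing theorem.** *Let $\mathcal P$ and $\mathcal Q$ be dominated convex sets of probability measures with $H(P,Q)\ge\eta$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$. Then there is a test between them, based on $n$ i.i.d. observations, whose error probability is at most $e^{-n\eta^2}$ under every member of $\mathcal P\cup\mathcal Q$.*

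## 3. Tightness of the Two-Point Bound

### 3.1 Rates Slower Than 1/n

**Theorem 1.** *For every $t\ge1$ and $0<\gamma<1$, there is a finite constant $C(\gamma,t)$ such that every shift model satisfies*

$$
b\le r\le C(\gamma,t)\,b.
$$

The proof uses four lemmas, proved in Appendices A–D. For $0<u\le w$, let

$$
\Delta(u,w)=\inf\{d(\mu,\nu):\ \mu\text{ a prior on }[-w,-u],\ \nu\text{ a prior on }[u,w]\}.
$$

At a single scale, close mixtures need not come from close points. The first lemma shows that closeness of mixtures at all fine scales does imply closeness of points.

**Lemma 1.** *Let $u_j,w_j,\eta_j$, $j\ge0$, be positive non-increasing sequences with $u_j\le w_j$, $w_j\to0$ and $\Delta(u_j,w_j)<\eta_j$. Then*

$$
d(h)\le10\sum_{j\ge0}\frac{w_j}{u_{j+1}}\,\eta_j\qquad\text{for }|h|\le w_0.
$$

The second lemma produces close mixtures whenever a given estimator cannot be improved much.

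**Lemma 2.** *Let $p\ge2t$ and $\beta=t/(p-t)$. Suppose that some estimator based on $n$ observations has $L^p$ error at most $\sigma$ on $[-\delta,\delta]$, and that $R_{2n}(\delta)\ge(4u)^t$ for some $u>0$. Then $z=2\sigma/u$ is at least $8$, and*

$$
\Delta(u,uz^{1+\beta})<\frac{C_{p,t}\,z^\beta}{\sqrt n},
$$

*where $C_{p,t}$ depends only on $p$ and $t$.*

The third lemma supplies the estimators.

**Lemma 3.** *For every integer $p\ge2$, there is a constant $C_p\ge1$ with the following properties. Suppose that $R_N(\delta)\le\omega^t$.*

*(a) Some estimator based on $(2p+1)N$ observations has $L^p$ error at most $C_p\omega$ on $[-\delta,\delta]$.*

*(b) If $\omega\le\delta/C_p$, then for every integer $k\ge1$, some estimator based on $(2p+1)kN$ observations has $L^p$ error at most $C_p\omega/\sqrt k$ on $[-\delta/2,\delta/2]$.*

The fourth lemma is a version of the Le Cam–Birgé upper bound [2], [4].

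**Lemma 4.** *Let $\delta$ be small and let $0<\ell\le\varepsilon$. Suppose that $2^{t+1}B_n(\delta)\le\varepsilon^t$ and that $d(h)\le1/(8\sqrt n)$ for $|h|\le\ell$. Then $R_{sn}(\delta)\le(5\varepsilon)^t$ for every integer $s\ge16[t+2+\ln(4\varepsilon/\ell)]$.*

For small $\delta$, (3) gives $B_n(\delta)\to0$. Lemma 4 and (A2) then give $R_n(\delta)\to0$.

*Proof of Theorem 1.* The inequality $b\le r$ follows from [3, Theorem 1]. For the other inequality, assume $r>0$. Choose $\rho>0$ with $\rho^t<r$, put $\xi_n=\rho n^{-\gamma}$, and fix a small $\delta$. For all large $n$,

$$
R_n(\delta/2)\ge\xi_n^t.\tag{5}
$$

In this proof, all constants denoted by $c$ or $C$, with or without subscripts, are positive and depend only on $\gamma$ and $t$. It suffices to show that $B_n(\delta)\ge c\,\xi_n^t$ for all large $n$, since we may then let $\delta\downarrow0$ and $\rho^t\uparrow r$.

Fix a large $n$, and let $L$ be the smallest positive integer such that

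$$
R_{Ln}(\delta)\le(5\xi_n)^t.
$$

We first bound $d(h)$ in terms of $L$, and then show that $L$ is bounded.

Choose an integer $p\ge2t$ with $\beta=t/(p-t)\le1-\gamma$. Since $\gamma<1$,

$$
\chi:=\tfrac12-\big(\gamma-\tfrac12\big)(1+2\beta)>0.
$$

For $j\ge0$, put

$$
n_j=(2p+1)2^jLn,\qquad\sigma_j=5C_p\xi_n2^{-j/2},\qquad u_j=\xi_{2n_j}/4.
$$

Since $5\xi_n\le\delta/C_p$ for large $n$, Lemma 3(b) gives an estimator based on $n_j$ observations with $L^p$ error at most $\sigma_j$ on $[-\delta/2,\delta/2]$. By (5), Lemma 2 applies on this interval. It gives $u_j\le w_j$ and $\Delta(u_j,w_j)<\eta_j$, where

$$
z_j=\frac{2\sigma_j}{u_j}=CL^\gamma2^{j(\gamma-1/2)},\qquad w_j=u_jz_j^{1+\beta},\qquad\eta_j=\frac{C_{p,t}z_j^\beta}{\sqrt{n_j}}.
$$

Both $w_j$ and $\eta_j$ are geometric sequences with ratio $2^{\beta(\gamma-1/2)-1/2}<1$, and $u_{j+1}=2^{-\gamma}u_j$. Apply Lemma 1 to the indices $j\ge k$. For $|h|\le w_k$, we obtain

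$$
d(h)\le C\sum_{j\ge k}\frac{z_j^{1+2\beta}}{\sqrt{n_j}}\le\frac{C'L^32^{-\chi k}}{\sqrt n}.\tag{6}
$$

Take the smallest $k\ge0$ for which the last expression is at most $1/(8\sqrt n)$. Then $2^k\le CL^{3/\chi}$. Since $w_k\ge u_k$, there are constants $c_1\le1$ and $C_1$ such that

$$
d(h)\le\frac1{8\sqrt n}\qquad\text{for }|h|\le\ell:=c_1L^{-C_1}\xi_n.\tag{7}
$$

If $2^{t+1}B_n(\delta)>\xi_n^t$, we are done. Otherwise, Lemma 4 applies with $\varepsilon=\xi_n$, and the minimality of $L$ gives

$$
L\le1+16\big[t+2+\ln(4/c_1)+C_1\ln L\big].
$$

Hence $L\le C$, and so $\ell\ge c\,\xi_n$. Now (7) and (4), with $h=\ell$, give the required bound on $B_n(\delta)$. ∎

We add two comments.

1. The threshold can be read off from (6). Averaging reduces the error by the factor $2^{-j/2}$, while the assumed lower bound decreases by $2^{-j\gamma}$. Crossing the resulting window takes about $2^{j(\gamma-1/2)}$ steps, each of Hellinger length proportional to $2^{-j/2}$. These costs are summable exactly when $\gamma<1$.

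2. We have not optimized $C(\gamma,t)$. It cannot equal $1$ in general: for the standard Gaussian density, with $\gamma=1/2$ and $t=2$, one has $r=1$ and $b\approx0.3314$ [3, Example 4].

### 3.2 Arbitrary Rates Under a Doubling Condition

**Theorem 2.** *Consider a shift model, $t\ge1$ and $\delta>0$. Suppose that $R_n(\delta)\to0$ and that $R_{2n}(\delta)\ge\kappa R_n(\delta)$ for all $n\ge n_*$, where $0<\kappa<1$. Then*

$$
B_n(\delta)\ge c(\kappa,t)\,R_n(\delta)\qquad\text{for all }n\ge n_*,
$$

*where $c(\kappa,t)>0$ depends only on $\kappa$ and $t$.*

*Proof of Theorem 2.* We omit the argument $\delta$. Let $p=\lceil2t\rceil$, $\beta=t/(p-t)$ and $l=\lceil\log_2(4p+2)\rceil$. For $N\ge n_*$ and $j\ge0$, put

$$
\omega_j=R_{2^jN}^{1/t},\qquad n_j=(2p+1)2^jN,\qquad\sigma_j=C_p\omega_j,\qquad u_j=\kappa^{l/t}\omega_j/4.
$$

The doubling condition gives $R_{2n_j}\ge(4u_j)^t$ and $u_j/u_{j+1}\le\kappa^{-1/t}$. By Lemma 3(a), Lemma 2 applies for every $j$, with the same value $z=8C_p\kappa^{-l/t}$.

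Apply Lemma 1 with $w_j=z^{1+\beta}u_j$ and $\eta_j=C_{p,t}z^\beta/\sqrt{n_j}$. Since $w_0\ge2\sigma_0\ge2\omega_0$, there is a constant $K=K(\kappa,t)$ such that

$$
d(h)\le\frac K{\sqrt N}\qquad\text{whenever }N\ge n_*\text{ and }|h|\le2R_N^{1/t}.\tag{8}
$$

Choose an integer $k\ge0$ with $2^k\ge4K^2$. Take $N=2^kn$ and $h=2R_N^{1/t}\le2\delta$. Then (4) yields $B_n\ge R_N/4\ge\kappa^kR_n/4$. ∎

The next corollary characterizes the shift models whose risk has an exact polynomial order. The implication (b)⇒(a) is classical [2], [4], [5]. Our contribution is its converse.

**Corollary 1.** *For a shift model, $t\ge1$ and $\gamma>0$, the following are equivalent:*

*(a) $0<r\le\bar r<\infty$.*

*(b) $d^2(h)/|h|^{1/\gamma}$ is bounded away from zero and infinity as $h\to0$.*

*When they hold, $r\le Cb$, where $C$ depends only on $\gamma$, $t$ and $\bar r/r$.*

*Proof.* Assume (a). For every sufficiently small $\delta$ and all large $n$, we have $r/2\le n^{\gamma t}R_n(\delta)\le2\bar r$. Theorem 2 therefore applies with $\kappa=2^{-\gamma t}r/(4\bar r)$, which proves the last assertion.

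Taking $N$ of order $|h|^{-1/\gamma}$ in (8) gives the upper bound in (b). By (4), there is a constant $C'$ such that, for large $n$, the conditions $|h|\le2\delta$ and $d^2(h)\le1/(4n)$ force $|h|\le C'n^{-\gamma}$. Taking the smallest $n$ with $C'n^{-\gamma}<|h|$ gives the lower bound in (b).

Now assume (b). By (3), $b>0$, so $r>0$. Also by (3), $B_n(\delta)=O(n^{-\gamma t})$ for sufficiently small $\delta$. Lemma 4, with $\varepsilon$ and $\ell$ both proportional to $n^{-\gamma}$, gives $R_{sn}(\delta)=O(n^{-\gamma t})$ for a fixed $s$. Hence $\bar r<\infty$. ∎

In particular, property (a) does not depend on the moment $t$.

## 4. Models in Which Test-Point Bounds Fail

Throughout this section, $\{k_n\}$ is an arbitrary positive sequence with $k_n=o(n)$.

### 4.1 A Scalar Parameter

**Theorem 3.** *Let $\phi$ be the standard Gaussian pdf. There is a continuous pdf $f$, with $0.99\phi\le f\le1.01\phi$, whose location family has the following properties for every $t\ge1$ and $0<\delta\le1/2$:*

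$$
\lim_{n\to\infty}n^tR_n(\delta)=\infty,
$$

$$
R_{n,m}(\delta)\le2e^{-k_n}\quad\text{for all large }n\text{ and all }m\le e^{k_n}.
$$

*In particular, for $k_n=\sqrt n$, we have $r=\infty$ and $b=0$ for every $\gamma\ge1$.*

The density is an infinite product of frequency-modulated factors, in the manner of a Riesz product. Write $R_n(f,\delta)$ for the minimax risk of the location family of $f$ when $t=1$. By Jensen's inequality, the risk for general $t$ is at least $R_n(f,\delta)^t$.

The following lemma, proved in Appendix E, describes one factor. That factor separates all pairs at distance between $\varepsilon$ and $1$, but is almost useless to an estimator with at most $N$ observations.

**Lemma 5.** *Let $f$ be a pdf, $0<a\le1/2$ and $0<\varepsilon\le1$. There is $A>0$ such that, for every integer $N\ge1$ and every $\tau>0$, there is $\Gamma>0$ with the following property. Define*

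$$
g(x)=\cos(Ax^2+\Gamma\sin\Omega x),\qquad\tilde f=\frac{f\cdot(1+ag)}Z,\qquad Z=\int f\cdot(1+ag).
$$

*Then, for all sufficiently large $\Omega$:*

*(i) $Z\ge1/2$ and $|\ln[(1+ag)/Z]|\le2a$.*

*(ii) $\displaystyle\min_{\varepsilon\le|h|\le1}\int\tilde f(x)[g(x)-g(x+h)]\,\mathrm dx>a/4$.*

*(iii) $R_n(\tilde f,\delta)\ge R_n(f,\delta)-\tau$ for all $n\le N$ and $0<\delta\le1/2$.*

*Moreover:*

*(iv) For every bounded continuous $G$, $\int[\tilde f(x)-f(x)]G(x+h)\,\mathrm dx\to0$ as $\Omega\to\infty$, uniformly in $|h|\le1$.*

We first describe an iteration that serves both theorems of this section. Put $a_j=2^{-j}/400$. Choose positive integers $\bar n_1<\bar n_2<\cdots$ such that $2k_n/n\le a_j^2/128$ for $n\ge\bar n_j$, and let

$$
\varepsilon_j=\min\{e^{-k_n}:n<\bar n_{j+1}\}.
$$

Starting from a pdf $f_0$, obtain $f_j$ and $g_j$ by applying Lemma 5 to $(f_{j-1},a_j,\varepsilon_j)$. The parameters $N_j$ and $\tau_j$ will be specified later. By (iv), we can take $\Omega_j$ so large that the strict inequalities (ii) for $g_1,\ldots,g_{j-1}$ remain true for $f_j$.

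By (i), the product of the factors converges uniformly to a continuous function $v$ with $|\ln v|\le1/200$. Hence $0.99\le v\le1.01$, and $f_j$ converges in $L^1$ to the pdf $f=f_0v$. Passing to the limit in (ii) gives $\|f-f(\cdot-h)\|_1\ge a_j/4$ for $\varepsilon_j\le|h|\le1$. This norm is at most $2\sqrt2\,d(h)$, so the location family of $f$ satisfies

$$
d^2(h)\ge\frac{2k_n}n\qquad\text{for }n\ge\bar n_1\text{ and }e^{-k_n}\le|h|\le1.\tag{9}
$$

For fixed $n$ and $\delta$, the risk $R_n(f,\delta)$ is $L^1$-continuous in $f$. Therefore (iii) gives, for $\delta\le1/2$,

$$
R_n(f,\delta)\ge R_n(f_j,\delta)-\sum_{i>j}\tau_i\qquad\text{whenever }n\le\min_{i>j}N_i.\tag{10}
$$

*Proof of Theorem 3.* Run the iteration from $f_0=\phi$.

For the test-point bounds, let $S\subset[-\delta,\delta]$ have at most $e^{k_n}$ points, and use maximum likelihood over $S$. If $\theta\in S$ is the true value and $|\theta'-\theta|\ge e^{-k_n}$, then by (9) and the Bhattacharyya bound, $\theta'$ is selected with probability at most $e^{-2k_n}$. The error never exceeds $1$, so the risk is at most $e^{-tk_n}+e^{k_n}e^{-2k_n}\le2e^{-k_n}$.

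For the lower bound, put $\delta_j=1/(j+1)$. We shall choose $N_j>N_{j-1}$, $\tau_j=2^{-j}/N_j$ and $\Omega_j$ so that

$$
R_n(f_j,\delta_j)\ge\frac{j+1}n\qquad\text{for all }n\ge N_j.\tag{11}
$$

Then (10) gives $R_n(f,\delta_j)\ge j/n$ for $N_j\le n<N_{j+1}$, which proves the theorem.

Consider stage $j$, and omit the index from $a,A,\Gamma,\Omega,Z$. We have $\sqrt{Zf_j(x)}=\psi(x,\Omega x)$, where

$$
\psi(x,y)=\sqrt{f_{j-1}(x)\,[1+a\cos(Ax^2+\Gamma\sin y)]}.
$$

The ratio $f_{j-1}/\phi$ is smooth and bounded away from zero and infinity, and its derivative is $O(1+|x|)$. Consequently,

$$
|\partial_x\psi|\le C(1+|x|)\sqrt{\phi(x)},\qquad|\partial_y\psi|\le\Gamma\sqrt{f_{j-1}(x)},
$$

where $C$ depends only on $f_{j-1}$ and $A$. A shift by a multiple of $2\pi/\Omega$ leaves the second argument of $\psi(x,\Omega x)$ unchanged modulo $2\pi$. Integrate the derivative bounds and use Minkowski's inequality. For $\Omega\ge1$, the Hellinger distance of the family of $f_j$ then satisfies

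$$
d(h)\le K|h|\quad\text{for }h\in\frac{2\pi}\Omega\mathbb Z,\qquad d(h)\le K'\Omega|h|\quad\text{for all }h.\tag{12}
$$

Here $K\ge1$ depends only on $f_{j-1}$ and $A$, and $K'=K+\Gamma$.

Choose $N_j>N_{j-1}$ with $\sqrt{N_j}\ge32K(j+1)$. Lemma 5 then fixes $\Gamma$, and hence $K'$. Put $\Lambda=16(j+1)K'$, and choose $\Omega$ last. For $n\ge N_j$, there are three cases.

*Case 1: $\sqrt n\le\Omega/(4\pi K)$.* There is a multiple $h$ of $2\pi/\Omega$ between $1/(4K\sqrt n)$ and $1/(2K\sqrt n)$. By (12) and (4),

$$
R_n(f_j,\delta_j)\ge\frac1{32K\sqrt n}\ge\frac{j+1}n.
$$

*Case 2: $\Omega/(4\pi K)<\sqrt n\le\Lambda\Omega$.* Take $h=2\pi/\Omega$ in (3), and use $1-x\ge e^{-2x}$ for $0\le x\le1/2$. For all sufficiently large $\Omega$,

$$
R_n(f_j,\delta_j)\ge\frac\pi{2\Omega}e^{-16\pi^2K^2\Lambda^2}\ge\frac{(j+1)(4\pi K)^2}{\Omega^2}\ge\frac{j+1}n.
$$

*Case 3: $\sqrt n>\Lambda\Omega$.* Take $h=1/(2K'\Omega\sqrt n)$. By (12) and (4),

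$$
R_n(f_j,\delta_j)\ge\frac1{16K'\Omega\sqrt n}\ge\frac\Lambda{16K'n}=\frac{j+1}n.
$$

In all three cases $h\le2\delta_j$, provided that $\Omega$ is large. This proves (11). ∎

The exponent in Theorem 3 is the best possible. Indeed, if $B_n(\delta)=O(n^{-t})$ in a shift model, then $b=0$ for every $\gamma<1$, and Theorem 1 gives $r=0$ for every such $\gamma$.

### 4.2 A Vector Parameter

The bound (1) remains valid for vector parameters [3], but the tightness theorems do not. Here we define $R_n(\delta)$, $R_{n,m}(\delta)$, $r$ and $\bar r$ using the square $[-\delta,\delta]^2$ and the Euclidean loss $\|\hat\theta_n-\theta\|^t$.

**Theorem 4.** *For every $\gamma>1/2$, there is a product pdf on $[0,1]^2$ whose location family satisfies $0<r\le\bar r<\infty$ for every $t\ge1$, and yet*

$$
R_{n,m}(\delta)\le2^{1+t/2}e^{-k_n}
$$

*for every $0<\delta\le1/2$, all large $n$ and all $m\le e^{k_n}$.*

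*Proof of Theorem 4.* The two coordinates will take turns at being hard to estimate. Put $\alpha=1/\gamma<2$, and let $f_0(x)\propto[x(1-x)]^{\alpha-1}$ on $(0,1)$.

For this density, $d^2(h)=O(|h|^\alpha)$. Indeed, the points within $2|h|$ of an endpoint contribute $O(|h|^\alpha)$. By the mean value theorem, the remaining points contribute $O(h^2\int_{|h|}^1x^{\alpha-3}\mathrm dx)=O(|h|^\alpha)$.

Now let $F=f_0v$ be a pdf, with $v$ smooth on $\mathbb R$ and $0.99\le v\le1.01$. With subscripts indicating the density,

$$
d_F(h)\le\sqrt{1.01}\,d_{f_0}(h)+C_v|h|\qquad\text{for }|h|\le1.
$$

Since $\alpha<2$, we get $d_F(h)\le C_0|h|^{\alpha/2}$ for all sufficiently small $h$. The range of $h$ depends on $v$, but $C_0$ depends only on $\gamma$. By (4), there is $c=c(\gamma)>0$ such that, for every such $F$ and every $\delta>0$,

$$
R_n(F,\delta)\ge2cn^{-\gamma}\qquad\text{for all sufficiently large }n.\tag{13}
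$$

Interleave two runs of the iteration of Section 4.1 as follows. Set $F_{-1}=F_0=f_0$ and $M_0=1$. For $i\ge1$, obtain $F_i$ from $F_{i-2}$ by step $\lceil i/2\rceil$ of the iteration, with $N=M_{i-1}$ and $\tau=2^{-i}cM_{i-1}^{-\gamma}$. Then choose $M_i>M_{i-1}$ so that (13) holds for $F=F_i$, $\delta=1/(i+1)$ and all $n\ge M_i$. Let $f^{(1)}$ and $f^{(2)}$ be the limits along odd and even $i$, and take the pdf $f^{(1)}(x_1)f^{(2)}(x_2)$.

Suppose that $M_i\le n<M_{i+1}$. All later steps in the run containing $F_i$ have $N\ge M_{i+1}>n$. By (10), the limit of that run has risk at least $cn^{-\gamma}$, for $t=1$ and $\delta=1/(i+1)$. Once the other coordinate of $\theta$ is fixed, the observations of that coordinate provide only independent randomization. Hence $r\ge c^t$.

For the upper bound, estimate each coordinate by the smallest observation of that coordinate. Both densities are supported on $[0,1]$ and are at least $0.99f_0$. The error therefore exceeds $x$ with probability at most $e^{-c'nx^\alpha}$, for some $c'>0$. Hence $\bar r<\infty$.

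Finally, Hellinger affinities multiply across the coordinates. Thus (9) holds in the plane with $|h|$ replaced by the maximum norm. The maximum likelihood argument in the proof of Theorem 3 now applies, with an extra factor $2^{t/2}$ for passing to the Euclidean norm. ∎

## Appendix A – Proof of Lemma 1

We first show that if $\Delta(u,w)<\eta$, then there is a prior $\lambda$ on $[-w,w]$ with

$$
d(\lambda,\lambda+h)\le(1+|h|/u)\,\eta\qquad\text{for all }h.\tag{A.1}
$$

Choose $\mu$ on $[-w,-u]$ and $\nu$ on $[u,w]$ with $d(\mu,\nu)\le\eta$. Let $F$ and $G$ be their distribution functions. The function $F-G$ is non-negative, vanishes outside $[-w,w]$, and equals $1$ on $[-u,u)$. Let $W\ge2u$ be its integral, and let $\lambda$ have density $(F-G)/W$.

Fix $0<h\le u$, and put $Q(x)=F(x-h)-G(x)$. Then $Q\ge0$, because $G(x)>0$ implies $x\ge u$ and hence $F(x-h)=1$. Moreover,

$$
\begin{aligned}
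F(x)-G(x)&=Q(x)+[F(x)-F(x-h)],\\
F(x-h)-G(x-h)&=Q(x)+[G(x)-G(x-h)].
\end{aligned}
$$

The two brackets are $h$ times the densities of $\mu*U$ and $\nu*U$, where $U$ is the uniform law on $[0,h]$. Thus $\lambda$ and $\lambda+h$ have a common component of mass $1-h/W$. Joint convexity and (2) give

$$
d^2(\lambda,\lambda+h)\le\frac hW\,d^2(\mu*U,\nu*U)\le\eta^2.
$$

Evenness and subadditivity now yield (A.1).

We next sum over scales, as in Bernstein's inverse theorem of approximation theory. Let $\lambda_j$ be the prior obtained from $(u_j,w_j,\eta_j)$, and put $\rho_j=2w_j\eta_j/u_{j+1}$. For $|v|\le w_j$, (A.1) and the monotonicity assumptions give

$$
d(\lambda_j,\lambda_j+v)\le\rho_j,\qquad d(\lambda_{j+1},\lambda_{j+1}+v)\le\rho_j.
$$

By (2), both $\lambda_j$ and $\lambda_{j+1}$ are within distance $\rho_j$ of $\lambda_j*\lambda_{j+1}$. Hence $d(\lambda_j,\lambda_{j+1})\le2\rho_j$. By (2) and (A2), $H(P_0,P_{\lambda_j})\to0$, and so $H(P_0,P_{\lambda_0})\le2\sum_j\rho_j$. For $|h|\le w_0$, we conclude that

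$$
d(h)\le2H(P_0,P_{\lambda_0})+d(\lambda_0,\lambda_0+h)\le5\sum_{j\ge0}\rho_j.\qquad∎
$$

## Appendix B – Proof of Lemma 2

Since $4u\le R_{2n}(\delta)^{1/t}\le\sigma$, we have $z\ge8$. Put $w=uz^{1+\beta}$ and $\Delta=\Delta(u,w)$. We refine the given estimator by tests between convex hulls, following the idea of Donoho and Liu [8].

Compute the given estimator $\tilde\theta$ from the first $n$ observations, and let $I=[\tilde\theta-w/2,\tilde\theta+w/2]$. For each $y\in u\mathbb Z$, use the other $n$ observations to test the mixtures over $[y-w,y-u]$ ("left") against those over $[y+u,y+w]$ ("right"). By the testing theorem, each error probability can be made at most $e^{-n\Delta^2}$. Let $\hat\theta$ be the largest $y\in I\cap u\mathbb Z$ whose test decides "right". If there is none, let $\hat\theta$ be the left endpoint of $I$.

Let $\mathcal E$ be the event that $\theta\in I$ and that the test errs for some $y\in I\cap u\mathbb Z$ with $|y-\theta|\ge u$. Since $I$ contains at most $2w/u$ grid points, $\Pr(\mathcal E)\le(2w/u)e^{-n\Delta^2}$.

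If $\theta\in I$ and $\mathcal E$ does not occur, then $|\hat\theta-\theta|\le2u$. If $\theta\notin I$, then $|\hat\theta-\theta|\le2|\tilde\theta-\theta|$. Therefore

$$
|\hat\theta-\theta|\le2u+w\,1_{\mathcal E}+2|\tilde\theta-\theta|\,1\{|\tilde\theta-\theta|>w/2\}.
$$

The $L^t$ norm of the last term is at most $2\sigma(2\sigma/w)^{(p-t)/t}=u$. By Minkowski's inequality,

$$
4u\le R_{2n}(\delta)^{1/t}\le3u+w\left(\frac{2w}u\,e^{-n\Delta^2}\right)^{1/t}.
$$

Since $\beta\le1$, it follows that $e^{n\Delta^2}\le2(w/u)^{t+1}\le z^{2t+3}$. The inequality $\ln z<z^{2\beta}/(2\beta)$ completes the proof. ∎

## Appendix C – Proof of Lemma 3

(a) There is an estimator based on $N$ observations with $L^1$ error at most $2\omega$ on $[-\delta,\delta]$. Let $\hat\theta$ be the median of $2p+1$ independent copies of it. If $|\hat\theta-\theta|>x\omega$, then at least $p+1$ copies err by more than $x\omega$. Hence

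$$
\Pr\{|\hat\theta-\theta|>x\omega\}\le2^{2p+1}(2/x)^{p+1}.
$$

Integrating this tail bound gives an $L^p$ error of at most $C\omega$, where $C$ depends only on $p$.

(b) We use a random shift to make the bias nearly constant, and then average. Let $V$ be uniform on $[-\delta/2,\delta/2]$ and independent of the data, and put

$$
Y=\hat\theta(T_VX_1,\ldots,T_VX_{(2p+1)N})-V.
$$

By (A1), $Y$ has $L^p$ error at most $C\omega$ on $[-\delta/2,\delta/2]$. On that interval, its mean is

$$
M(\theta)=\theta+\frac1\delta\int_{\theta-\delta/2}^{\theta+\delta/2}\big(E_v\hat\theta-v\big)\,\mathrm dv.
$$

The integrand is at most $C\omega$ in absolute value. Thus $M$ is continuous, and if $\omega\le\delta/(4C)$, then $M(\theta')-M(\theta)\ge(\theta'-\theta)/2$ for $\theta'\ge\theta$.

Let $\bar Y$ be the average of $k$ independent copies of $Y$. The Marcinkiewicz–Zygmund inequality gives $\|\bar Y-M(\theta)\|_p\le C'\|Y-M(\theta)\|_p/\sqrt k$, where $C'$ depends only on $p$. Project $\bar Y$ onto the range of $M$ and apply $M^{-1}$. The resulting error is at most $2|\bar Y-M(\theta)|$, whose $L^p$ norm is at most $4CC'\omega/\sqrt k$. Both parts follow with $C_p=\max\{1,4C,4CC'\}$. ∎

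## Appendix D – Proof of Lemma 4

Since $\delta$ is small, (3) gives $|h|^te^{-4nd^2(h)}\le\varepsilon^t$ for $|h|\le2\delta$. Hence

$$
d^2(h)\ge\frac{\ln(|h|/\varepsilon)}{4n}\ge\frac1{4n}\qquad\text{for }3\varepsilon\le|h|\le2\delta.\tag{D.1}
$$

For each grid point $y\in\ell\mathbb Z\cap[-\delta,\delta]$, let $\mathcal P_y$ be the set of mixtures over $[y-\ell,y+\ell]$. By (2), its members are within Hellinger distance $1/(8\sqrt n)$ of $P_y$.

Suppose that two grid points are at distance $h\ge3\varepsilon$. By (D.1), their two sets are at distance at least $d(h)-1/(4\sqrt n)\ge d(h)/2$. The testing theorem gives a test between them, based on $sn$ observations, with error probability at most $(\varepsilon/h)^{s/16}$.

Run all these tests on the same sample. Let $D_y$ be the largest distance from $y$ to a grid point that beats it, with $D_y=0$ if there is none. Following Birgé, let $\hat\theta$ minimize $D_y$.

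Let $y$ be a grid point within $\ell$ of the true $\theta$. If $|\hat\theta-y|\ge3\varepsilon$, then one of these two points beats the other, so $|\hat\theta-y|\le\max\{D_{\hat\theta},D_y\}=D_y$. In all cases, $|\hat\theta-\theta|\le4\varepsilon+D_y$.

For each $j$, at most $4\varepsilon/\ell$ grid points have a distance from $y$ in $[j\varepsilon,(j+1)\varepsilon)$. Therefore

$$
E_\theta D_y^t\le\varepsilon^t\,\frac{4\varepsilon}\ell\sum_{j\ge3}j^{t-s/16}\le\varepsilon^t\,\frac{4\varepsilon}\ell\,e^{t+2-s/16}\le\varepsilon^t.
$$

Minkowski's inequality completes the proof. ∎

## Appendix E – Proof of Lemma 5

We use a standard averaging fact. If $\Phi\in L^1(\mathbb R^N)$, and $\Psi$ is continuous and $2\pi$-periodic in each variable with mean $\bar\Psi$, then

$$
\int\Phi(x)\Psi(\Omega x)\,\mathrm dx\to\bar\Psi\int\Phi(x)\,\mathrm dx\qquad\text{as }\Omega\to\infty.\tag{E.1}
$$

This follows from the Riemann–Lebesgue lemma by approximating $\Psi$ with trigonometric polynomials. Both sides are bilinear and bounded by $\|\Phi\|_1\|\Psi\|_\infty$, so the convergence is uniform over compact sets of $\Phi$ and of $\Psi$.

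We also use the Bessel function $J_0(x)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm ix\sin y}\mathrm dy$. It is bounded by $1$, tends to zero as $x\to\infty$, and has arbitrarily large zeros.

*Choice of $A$ and $\Gamma$.* Choose $A$ so large that

$$
\begin{aligned}
\left|\int f(x)e^{2\mathrm iAhx}\,\mathrm dx\right|&\le\frac18\qquad\text{for }\varepsilon\le|h|\le1,\\
\left|\int f(x)e^{2\mathrm iA(x+h/2)^2}\,\mathrm dx\right|&\le\frac18\qquad\text{for }|h|\le1.
\end{aligned}\tag{E.2}
$$

Both requirements can be met by the Riemann–Lebesgue lemma. For the second, note that the square of a random variable with a density again has a density, and that the translates $f(\cdot-h/2)$, $|h|\le1$, form a compact subset of $L^1$.

Let $Y_1,\ldots,Y_N$ be independent and uniform on $[0,2\pi]$. For every nonzero $\sigma\in\{-1,0,1\}^N$, the sum $\sum_k\sigma_ke^{\mathrm iY_k}$ is almost surely nonzero. By bounded convergence, we can choose a zero $\Gamma$ of $J_0$ so large that

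$$
\sum_{\sigma\ne0}E\left|J_0\Big(\Gamma\Big|\sum_k\sigma_ke^{\mathrm iY_k}\Big|\Big)\right|<\frac\tau2.\tag{E.3}
$$

All limits below are taken as $\Omega\to\infty$.

*Proof of (i) and (iv).* Since $J_0(\Gamma)=0$, the function $e^{\mathrm i\Gamma\sin y}$ has mean zero. By (E.1), $\int f(x)g(x)G(x+h)\,\mathrm dx\to0$ uniformly in $|h|\le1$. Taking $G=1$ gives $Z\to1$. Both assertions follow, since $|\ln(1+ag)|\le3a/2$.

*Proof of (ii).* By (E.1) again, $\int f(x)g(x+h)\,\mathrm dx\to0$ uniformly in $|h|\le1$. Next,

$$
g(x)g(x+h)=\frac12\sum_\pm\operatorname{Re}\left\{e^{\mathrm iA[(x+h)^2\pm x^2]}\,e^{\mathrm i\Gamma[\sin(\Omega x+\Omega h)\pm\sin\Omega x]}\right\}.
$$

The periodic functions $y\mapsto e^{\mathrm i\Gamma[\sin(y+v)\pm\sin y]}$, $v\in\mathbb R$, form a compact set, and their means have modulus at most $1$. For $h=0$, the term with the minus sign equals $1/2$. Thus (E.1) and (E.2) give

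$$
\int fg^2\ge\frac12-\frac1{16}-o(1),\qquad\left|\int f(x)g(x)g(x+h)\,\mathrm dx\right|\le\frac18+o(1),
$$

uniformly in $\varepsilon\le|h|\le1$. The minimum in (ii) is therefore at least $5a/16-o(1)$.

*Proof of (iii).* Let $U$ be uniform on any interval of length $2\pi/\Omega$ that contains zero. Let $q(x)=E\prod_{k=1}^N\tilde f(x_k-U)$ be the joint density of $N$ observations with the common random location $U$. Expanding each cosine into two exponentials gives

$$
q(x)=Z^{-N}\sum_{\sigma\in\{-1,0,1\}^N}\Big(\frac a2\Big)^{\sum_k|\sigma_k|}E\left[\Phi_\sigma(x-U\mathbf 1)\,e^{\mathrm i\Gamma\sum_k\sigma_k\sin(\Omega x_k-\Omega U)}\right],
$$

where $\Phi_\sigma(x)=\prod_kf(x_k)e^{\mathrm i\sigma_kAx_k^2}$ and $\mathbf 1=(1,\ldots,1)$.

Replacing $Z$ by $1$ and $\Phi_\sigma(x-U\mathbf 1)$ by $\Phi_\sigma(x)$ changes this expression by $o(1)$ in $L^1$, uniformly in the choice of the interval. Since $\Omega U$ is uniform over a full period, the remaining expectation equals $J_0(\Gamma|\sum_k\sigma_ke^{\mathrm i\Omega x_k}|)$. The term $\sigma=0$ is $f^{\otimes N}$, and $|\Phi_\sigma|=f^{\otimes N}$ for every $\sigma$. By (E.1) and (E.3),

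$$
\|q-f^{\otimes N}\|_1\le\tau/2
$$

for all large $\Omega$. The same bound holds for the marginals of $n\le N$ observations.

Take $\Omega$ so large that also $2\pi/\Omega\le\tau/2$. If $\delta<\pi/\Omega$, then $R_n(f,\delta)\le\delta<\tau$, and (iii) is trivial. Otherwise, for each $\theta\in[-\delta,\delta]$, choose the interval of $U$ so that $\theta+U\in[-\delta,\delta]$. Let $\tilde E$ denote expectation in the family of $\tilde f$. For an estimator with values in $[-\delta,\delta]$, the loss is at most $1$, and so

$$
\sup_{|\theta'|\le\delta}\tilde E_{\theta'}|\hat\theta_n-\theta'|\ \ge\ E\Big[\tilde E_{\theta+U}|\hat\theta_n-\theta|\Big]-\frac{2\pi}\Omega\ \ge\ E_\theta|\hat\theta_n-\theta|-\tau.
$$

Taking the supremum over $\theta$ and then the infimum over estimators proves (iii). ∎
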